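\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nh}{\hat n}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\enc}{enc}

\title{Limits of convex relaxations for modularity in every embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communities in a network are often found by maximizing \emph{modularity}, a quality function on partitions of the nodes. Boyd, Bae, Tai, and Bertozzi [SIAM J.\ Appl.\ Math., 78, 2018] showed that when partitions are represented by their indicator matrices, every convex relaxation of this problem has an uninformative point that scores as well as any partition. They also noted that other embeddings escape their theorem.

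We prove impossibility theorems that allow any embedding and need neither symmetry nor a complexity assumption. The maximum modularity of a graph lies between $0$ and $1$. For every $\varepsilon>0$ there is $c>0$ such that any relaxation on $N$ nodes with at most $\exp(N^c)$ convex constraints, each of dimension at most $N^c$, reports a value of at least $1-\varepsilon$ on some graph whose modularity is at most $\varepsilon$. Such a relaxation also has a single point that outscores every partition on a family of graphs with planted communities, whichever balanced partition is planted. For semidefinite relaxations with blocks of any size, we show that an additive error of $0.075$ requires order $e^{\Omega(N)}$, which is optimal up to the constant in the exponent.
\end{abstract}

\section{Introduction}

Community detection describes a network at an intermediate scale by dividing its nodes into well-connected groups. It is used across the social, biological, and information sciences, and many formalizations are available~\cite{FH}. This paper concerns modularity optimization~\cite{NG}, for which we use the following notation.

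\begin{definition}
A graph $G$ on $[N]=\{1,\dots,N\}$ is a nonzero, symmetric, nonnegative weight matrix $(w_{ij})$. Loops and isolated nodes are allowed. The degrees are $k_i=\sum_j w_{ij}$, and $2m=\sum_i k_i$. For a partition $P$ of the nodes, $X^P_{ij}$ equals $1$ if $i$ and $j$ share a class and $0$ otherwise.
\end{definition}

Given a resolution parameter $\gamma>0$ and a symmetric matrix $X$, put
\[
Q_G(X)=\frac1{2m}\sum_{i,j}\Big(w_{ij}-\gamma\frac{k_ik_j}{2m}\Big)X_{ij}.
\]
The modularity of $P$ is $Q_G(P)=Q_G(X^P)$. We write $Q^*(G)$ for its maximum over partitions with at most $\nh$ classes, where $\nh\in\{2,3,\dots,\infty\}$ and $1/\infty=0$. The Cauchy--Schwarz inequality gives $Q^*(G)\le 1-\gamma/\nh$. In the standard case $\gamma=1$, which we assume for the rest of this introduction, the one-class partition gives $Q^*(G)\ge0$.

Computing $Q^*$ is NP-hard~\cite{Brandes}, as is approximating it within any constant factor~\cite{DLT}, so relaxations are judged by their additive error. Agarwal and Kempe~\cite{AK} proposed a linear program in the variables $X_{ij}$. DasGupta and Desai~\cite{DD} showed that its value is at least $1/2-1/N$ on regular graphs, some of which have modularity near zero. Semidefinite programs do better. Following Dinh, Li, and Thai~\cite{DLT}, Kawase, Matsui, and Miyauchi~\cite{KMM} rounded one with an additive loss below $0.42084$. Garc\'ia-Soriano and Miyauchi~\cite{GM} recently gave an algorithm with additive error $0.3790$.

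Boyd, Bae, Tai, and Bertozzi~\cite{BBTB}, building on the total variation formulation of Hu et al.~\cite{Hu}, considered a whole class of relaxations at once. They represented partitions by $N\times\nh$ indicator matrices and wrote the problem as a minimization. They proved that every convex extension of the objective has a point with equal columns that is as good as every partition, and that this point is a global minimizer if the extension is symmetric. The proof averages over relabelings of the classes. As they point out, it depends on the embedding, and it does not apply to relaxations such as those of~\cite{AK,CLX}. The present work removes this restriction.

We first treat relaxations described by at most $\exp(N^c)$ convex constraints, each involving at most $N^c$ linear forms. The embedding and the shape of each constraint are arbitrary. We show that the worst-case error of such a relaxation is at least $1-1/\nh-\varepsilon$, which is essentially the entire range of $Q^*$. This holds for every number of communities, and there is a version for every $\gamma$. We then find the counterpart of the uninformative point of~\cite{BBTB}. We also show that the exponent $c$ must tend to zero with $\varepsilon$.

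By~\cite{KMM}, one large semidefinite constraint avoids so complete a failure. Our second result limits what such constraints can achieve. Every semidefinite relaxation of order at most $e^{cN}$ has error greater than $0.075$ when $\nh\ge12$, and greater than $0.01$ for every $\nh\ge2$. An exact relaxation of order $e^{O(N)}$ exists, so the size bound has the right form. We do not claim that the constant $0.075$ is sharp. We know of no earlier lower bound for modularity relaxations that is both unconditional and independent of the embedding.

Our model comes from the theory of extended formulations~\cite{Yan,CLRS,LRS,BPZ}, where the strongest general bounds concern constraint satisfaction~\cite{KMR,KL,PP}. We use two rank theorems from this literature, due to Kothari, Meka, and Raghavendra~\cite{KMR} and to Pelleriti and Pokutta~\cite{PP}. The closest results on graph partitioning are bounds for balanced separator with general demands~\cite{BPR} and sum-of-squares gaps for balanced separator and bisection~\cite{GSZ,KOS}. Other borrowed ideas are credited where they appear.

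Section~\ref{sec:background} defines the relaxations. Section~\ref{sec:main} proves the main impossibility theorem and its consequences. Section~\ref{sec:sdp} treats semidefinite programs, and Section~\ref{sec:conclusion} concludes. The appendices state the results we quote and contain two deferred proofs.

\section{Convex Relaxations: Embeddings and Size}\label{sec:background}

\begin{definition}\label{def:relax}
Fix $N$, $\nh$, and $\gamma$. A \emph{convex relaxation of modularity} consists of
\begin{itemize}
\item a convex set $K$ in a finite-dimensional real vector space,
\item a point $y_P\in K$ for each partition $P$ of $[N]$ into at most $\nh$ classes, and
\item an affine function $\ell_G$ for each graph $G$ on $[N]$, with $\ell_G(y_P)=Q_G(P)$ for all $P$.
\end{itemize}
Its \emph{value} on $G$ is $\bar Q(G)=\sup_K\ell_G$. Its \emph{gap} is $\sup_G\big(\bar Q(G)-Q^*(G)\big)$.
\end{definition}

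The embedding $P\mapsto y_P$ is arbitrary, as is the dependence of $\ell_G$ on $G$. An embedding of labeled partitions fits the definition once a labeling of each partition is chosen. The set $K$ does not depend on $G$.

\begin{definition}
A convex set has \emph{type} $(r,b)$ if it can be written as
\[
K=\{y\in \mathcal A: A_sy\in K_s\text{ for all }s\},
\]
where $\mathcal A$ is an affine subspace, $s$ takes at most $r$ values, each $A_s$ is an affine map into a space of dimension at most $b$, and each $K_s$ is convex. It is \emph{semidefinite of order $r$} if it is the set of points of an affine subspace at which an affine map into the symmetric $r\times r$ matrices is positive semidefinite. We apply the same terms to a relaxation with feasible set $K$.
\end{definition}

A linear program with $r$ inequalities has type $(r,1)$. A second-order cone program whose cones have total dimension $r$ has type $(r,3)$ after auxiliary variables are added~\cite{BN}. Exponential cones and small semidefinite blocks are also covered, and the sets $K_s$ need not be tractable. Epigraph variables accommodate fixed convex penalties with nonnegative graph-dependent coefficients, such as the terms $|u_{i\ell}-u_{j\ell}|$ of graph total variation.

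The theorem of~\cite{BBTB} holds for every graph and has no size hypothesis. Neither feature can be kept in a lower bound for all embeddings. The convex hull of the matrices $X^P$ has gap zero, so some size bound is needed. The single inequality $\ell_G\le Q^*(G)$ makes any relaxation exact on a given graph, so the bad graph must depend on the relaxation.

Every relaxation determines a matrix of relaxed co-memberships.

\begin{lemma}\label{lem:X}
On the affine hull of the points $y_P$ there is an affine map $y\mapsto X(y)$ into the symmetric matrices such that $X(y_P)=X^P$ for all $P$ and $\ell_G(y)=Q_G(X(y))$ for all $G$.
\end{lemma}

\begin{proof}
For $i\ne j$, let $G_{ij}$ consist of unit loops at $i$ and $j$. Then $Q_{G_{ij}}(P)=1-\gamma(1+X^P_{ij})/2$. Set $X_{ij}(y)=2(1-\ell_{G_{ij}}(y))/\gamma-1$ and $X_{ii}(y)=1$. The affine functions $\ell_G$ and $Q_G\circ X$ agree at every $y_P$, hence on the affine hull.
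\end{proof}

The \emph{nonnegative rank} $\rank_+S$ of a matrix is the least number of nonnegative rank-one matrices that sum to $S$. It is the usual tool for bounding the size of linear programs~\cite{Yan}. The next lemma lets us use it for arbitrary convex constraints. The normalization by a maximal determinant is a standard device; see~\cite{Roth}.

\begin{lemma}\label{lem:grid}
Let $K$ have type $(r,b)$, with $r,b$ positive integers. Take finitely many points $y_x\in K$ and finitely many affine functions $\varphi_a$ that are nonnegative on $K$. Suppose $S_{ax}=\varphi_a(y_x)\le1$ for all $a,x$. Then for $\eta>0$,
\[
\rank_+(S_{ax}+\eta)_{a,x}\le r\big(r(b+1)/\eta+2\big)^{b+1}.
\]
\end{lemma}

\begin{proof}
Repeating constraints if necessary, assume there are exactly $r$. Replace each $K_s$ by the convex hull of the points $A_sy_x$. This shrinks $K$ to a polyhedron that still contains every $y_x$. By the affine Farkas lemma, $\varphi_a=\sum_s\varphi_{a,s}\circ A_s$ on $\mathcal A$, where $\varphi_{a,s}$ is affine and nonnegative on $K_s$. Thus $S=\sum_sS^{(s)}$, where each $S^{(s)}$ has entries in $[0,1]$ and rank at most $b+1$.

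Fix $s$ and let $b'$ be the rank of $S^{(s)}$. Choose a $b'\times b'$ submatrix whose determinant has the largest absolute value. By Cramer's rule, every row of $S^{(s)}$ is a combination of the $b'$ chosen rows with coefficients in $[-1,1]$. Hence
\[
S^{(s)}_{ax}=u_a\cdot v_x,\qquad u_a\in[-1,1]^{b'},\quad v_x\in[0,1]^{b'}.
\]
Divide $[0,1]^{b'}$ into cubes of side $1/\lceil r(b+1)/\eta\rceil$. Write $v_x=\sum_g\lambda_{xg}\,g$ as a convex combination of the corners of a cube containing it. Every corner $g$ used for some $x$ satisfies $u_a\cdot g+\eta/r\ge0$ for all $a$. Therefore
\[
S^{(s)}_{ax}+\eta/r=\sum_g(u_a\cdot g+\eta/r)\lambda_{xg}
\]
is a nonnegative factorization with at most $(r(b+1)/\eta+2)^{b+1}$ terms. Now sum over $s$.
\end{proof}

\section{Impossibility Theorem and its Consequences}\label{sec:main}

We need some notation for regular graphs.

\begin{definition}
An \emph{$\eta$-expander on $V\subseteq[N]$} is a simple, unweighted, $d$-regular graph on $V$ whose adjacency operator has norm at most $\eta d$ on the vectors in $\R^V$ with sum zero. Nodes outside $V$ are isolated. We write $\av X_E$ for the average of $X_{ij}$ over its edges and $\av X_V$ for the average over $V\times V$. The distance between two partitions is $\delta_V(P,P')=\av{|X^P-X^{P'}|}_V$, the fraction of pairs on which they disagree.
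\end{definition}

For such a graph, $Q_G(X)=\av X_E-\gamma\av X_V$. Applying the norm bound to the centered indicator of each class and summing gives
\begin{equation}\label{eq:mix}
\big|\av{X^P}_E-\av{X^P}_V\big|\le\eta\qquad\text{for every partition }P.
\end{equation}

\subsection{Statement of the theorems}

\begin{theorem}[No informative relaxation in any embedding]\label{thm:main}
Fix $\gamma>0$, $\nh\in\{2,3,\dots,\infty\}$, and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $N$. For every convex relaxation of type $(\exp(N^c),N^c)$, some unweighted graph $G$ satisfies
\[
Q^*(G)\le\max\Big\{1-\gamma,\frac{1-\gamma}{\nh}\Big\}+\varepsilon
\qquad\text{and}\qquad
\bar Q(G)\ge1-\frac\gamma{\nh}-\varepsilon .
\]
In particular, for $\gamma=1$ the gap is at least $1-1/\nh-2\varepsilon$.
\end{theorem}

Recall that $Q^*\le1-\gamma/\nh$ for every graph. On $G$, the relaxation improves this bound by at most $\varepsilon$, although $G$ has essentially no community structure.

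The next theorem concerns graphs that do have communities. Given a graph $G$ supported on $V$, a partition $P$ of $V$ into $q$ equal classes, and $\rho\in(0,1)$, let $G_P$ be the graph with weights
\[
(1-\rho+\rho qX^P_{ij})\,w_{ij}.
\]
This strengthens the edges inside the classes of $P$ and weakens the others.

\begin{theorem}[An uninformative point]\label{thm:point}
Let $\gamma=1$. Fix $\nh$, an integer $2\le q\le\nh$, $\rho\in(0,1)$, and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $N$. For every convex relaxation of type $(\exp(N^c),N^c)$, there are a regular graph $G$ on a set $V$ of size divisible by $q$ and a point $y\in K$ such that, for \emph{every} partition $P$ of $V$ into $q$ equal classes,
\begin{align}
Q_{G_P}(P)&\ge\rho(1-1/q)-\varepsilon,\label{eq:p1}\\
Q_{G_P}(P')&\le\rho(1-1/q)-\rho\,\delta_V(P,P')+\varepsilon\quad\text{for all partitions }P',\label{eq:p2}\\
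\ell_{G_P}(y)&\ge1-1/\nh-\varepsilon.\label{eq:p3}
\end{align}
\end{theorem}

For small $\varepsilon$, the first two inequalities say that every nearly optimal partition of $G_P$ is close to $P$. The third says that $y$ scores strictly higher than all partitions. Since $y$ is chosen before $P$, it carries no information about $P$. It plays the role of the matrix with equal columns in~\cite{BBTB}.

Both theorems follow from one proposition, which is proved in the next two subsections.

\begin{proposition}\label{prop:key}
Fix $\gamma$, $\nh$, a positive integer $q$, and $0<\eta\le1/12$. There is $c>0$ such that the following holds for all large $N$. For every convex relaxation of type $(\exp(N^c),N^c)$, there are an $\eta$-expander $G$ on a set $V$ of size divisible by $q$, a point $y\in K$, and a symmetric matrix $X$ with entries in $[0,1]$ such that $\ell_{G'}(y)=Q_{G'}(X)$ for all graphs $G'$, and
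\[
\av X_E\ge1-6\eta,\qquad \av X_V\le1/\nh+5\eta .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the proposition with $q=1$ and $\eta=\min\{1/12,\varepsilon/(6+5\gamma)\}$. Then
\[
\bar Q(G)\ge\av X_E-\gamma\av X_V\ge1-\gamma/\nh-\varepsilon.
\]
For a partition with at most $\nh$ classes we have $1/\nh\le\av{X^P}_V\le1$, and~\eqref{eq:mix} gives $Q_G(P)\le(1-\gamma)\av{X^P}_V+\eta$.
\end{proof}

The graph $G$ has isolated nodes. Since $Q_{G'}(X)$ and $Q^*(G')$ are continuous in the weights, adding a small weight to every pair gives a connected weighted example.

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Apply the proposition with $q\eta$ small. All implied constants below are absolute, and products of matrices are entrywise. Put $\omega=1-\rho+\rho qX^P$, so that $0\le\omega\le q$ and $\av\omega_V=1$. By~\eqref{eq:mix}, $\av\omega_E=1+O(q\eta)$.

Let $W$ and $d$ be the adjacency matrix and degree of $G$. A node $i$ in a class $C$ of $P$ has degree $k_i=d(1-\rho)+\rho q(W1_C)_i$ in $G_P$. Hence
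\[
\sum_{i\in V}(k_i/d-1)^2\le q^2\sum_C\big\|W1_C/d-1_V/q\big\|_2^2\le q^2\eta^2|V|.
\]
The normalized degrees of $G_P$ are therefore within $O(q\eta)$ of the uniform distribution on $V$ in $\ell^1$. It follows that every symmetric $Z$ with entries in $[0,1]$ satisfies
\begin{equation}\label{eq:GP}
Q_{G_P}(Z)=\av{\omega Z}_E-\av Z_V+O(q\eta).
\end{equation}
For $Z=X$ we have $\av{\omega X}_E\ge\av\omega_E-6q\eta$, which gives~\eqref{eq:p3}.

Now take $Z=X^{P'}$. The product $X^PX^{P'}$ is the matrix of the common refinement of $P$ and $P'$, so~\eqref{eq:mix} applies to it. Thus~\eqref{eq:GP} becomes
\[
Q_{G_P}(P')=\rho\av{(qX^P-1)X^{P'}}_V+O(q\eta).
\]
For $P'=P$ the main term is $\rho(1-1/q)$, which gives~\eqref{eq:p1}. The entrywise inequality $(qX^P-1)(X^P-X^{P'})\ge|X^P-X^{P'}|$ then gives~\eqref{eq:p2}.
\end{proof}

\subsection{Local correlations on graphs of large girth}

We will construct random partitions of small sets of nodes in which neighbors almost always share a class and distant nodes are independent. Rounding local Gaussian vectors with exponentially decaying correlations is the method of Charikar, Makarychev, and Makarychev~\cite{CMM}. We obtain the required positivity from girth alone, using the classical identity for non-backtracking walks that underlies the Ihara--Bass formula~\cite{Bass}.

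\begin{lemma}\label{lem:girth}
Let $H$ be a simple graph of girth greater than $2L$, where $L\ge1$, and let $0<\theta<1$. Put $\Gamma_{ij}=\theta^{\dist(i,j)}$ if $\dist(i,j)\le L$, and $\Gamma_{ij}=0$ otherwise. If a set $S$ of nodes satisfies $L|S|^2\le\theta^{-L/4}$, then every eigenvalue of the principal submatrix $\Gamma_S$ is at least $-\theta^{L/2}/(1-\sqrt\theta)$.
\end{lemma}

\begin{proof}
Let $H'$ be the union of $S$ and the shortest paths of length at most $L$ between nodes of $S$. These paths are unique, so $H'$ has $n'\le L|S|^2$ nodes. Let $A$ and $D$ be its adjacency and degree matrices. Let $A_j$ be the symmetric matrix counting its non-backtracking walks of length $j$.

By the girth assumption, two nodes are joined by at most one non-backtracking walk of length at most $L$. Thus $\sum_{j\le L}\theta^jA_j$ agrees with $\Gamma$ on $S\times S$, and the row sums of $A_j$ are at most $n'$ for $j\le L$. Cutting a longer walk into pieces of length at most $L$ bounds the row sums, and hence the operator norm, for $j>L$:
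\[
\|A_j\|\le(n')^{\lceil j/L\rceil}\le(n')^{2j/L}\le\theta^{-j/2}.
\]
So $B(x)=\sum_{j\ge0}x^jA_j$ converges uniformly on $[0,\theta]$.

We have $A_0=I$, $A_1=A$, $A^2=A_2+D$, and $AA_j=A_{j+1}+(D-I)A_{j-1}$ for $j\ge2$. These relations give
\[
\big(I-xA+x^2(D-I)\big)B(x)=(1-x^2)I .
\]
Hence $B(x)$ is a continuous family of nonsingular symmetric matrices with $B(0)=I$, and $B(\theta)$ is positive definite. The terms with $j>L$ have total norm at most $\sum_{j>L}\theta^{j/2}\le\theta^{L/2}/(1-\sqrt\theta)$. Removing them and restricting to $S$ proves the lemma.
\end{proof}

\subsection{From local distributions to arbitrary embeddings}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{Step 1: the graph.} Let $t=\lceil\log_2(1/\eta)\rceil$, and define $\theta\in(0,1)$ by $\theta^2=\cos(\pi\eta/t)$. Let $p$ be the least prime with $p\equiv1\pmod4$ and $p\ge4/\eta^2$. Put
\[
\kappa=\frac{\log(1/\theta)}{40\log p},\qquad B=(C_0+2)t,\qquad c=\frac{\kappa}{6B},
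\]
where $C_0$ is the constant of Theorem~\ref{thm:KMR}.

Apply Theorem~\ref{thm:LPS} with a large prime $p'\equiv1\pmod{4pq}$. Quadratic reciprocity shows that $p$ is a square modulo $p'$. We obtain a $(p+1)$-regular $\eta$-expander $H$ whose order $n$ is divisible by $q$ and whose girth is at least $\frac23\log_pn$. By the prime number theorem for arithmetic progressions, we may arrange that
\[
N^{1/(2B)}\le n\le N^{1/B}.
\]

\emph{Step 2: local distributions.} Put $L=\lfloor\frac14\log_pn\rfloor$ and $s=\lfloor n^\kappa\rfloor$. For large $n$ we have $Ls^2\le\theta^{-L/4}$. By Lemma~\ref{lem:girth}, the matrix $\Sigma=\theta\Gamma+(1-\theta)I$ is then positive semidefinite on every set of at most $s$ nodes, again for large $n$. It equals $1$ on the diagonal, $\theta^2$ on edges, and $0$ on pairs at distance greater than $L$.

Give each node $v$ of $H$ a string $z_v\in\{\pm1\}^t$. For a set $S$ of at most $s$ nodes, let $(z_v)_{v\in S}$ be distributed as the signs of $t$ independent centered Gaussian vectors with covariance $\Sigma_S$. These distributions agree on common subsets. They therefore define a linear functional $\tilde\E$ on multilinear polynomials of degree at most $s$ in the $nt$ bits. It satisfies $\tilde\E1=1$ and is nonnegative on every nonnegative function of at most $s$ bits.

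Choose a map $\chi$ from $\{\pm1\}^t$ to a set of at most $\nh$ colors, with fibers of size at most $2^t/\nh+1$. Let $P(z)$ be the partition of $H$ by the colors $\chi(z_v)$, and set
\[
J(z)=\av{X^{P(z)}}_E-\av{X^{P(z)}}_V .
\]
This function has degree at most $2t$, and $|J|\le\eta$ by~\eqref{eq:mix}.

Under the local distributions, adjacent nodes receive different strings with probability at most $t\arccos(\theta^2)/\pi=\eta$. Nodes at distance greater than $L$ receive independent uniform strings, so they share a color with probability at most $1/\nh+\eta$. A ball of radius $L$ has at most $2n^{1/4}$ nodes. Hence, for large $n$,
\[
\tilde\E J\ge1-1/\nh-3\eta .
\]

Put $\tau=1-1/\nh-4\eta$, so that $\tau\ge2\eta$. Let $\mu\in[\eta,1]$ be the mean of $\tau-J$ on the cube, and let $f=(\tau-J)/\mu$. Then $f$ is nonnegative with mean $1$, whereas $\tilde\E f\le-\eta<-1/(nt)$. In the notation of Theorem~\ref{thm:KMR}, this shows that $\deg_+(f+1/(nt))>s$. That theorem supplies a set $\Omega$, a function $g$, and a matrix $M_f$ with
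\begin{equation}\label{eq:lower}
\log_2\rank_+M_f\ge c_0(s-16t)=\Omega(N^{3c}).
\end{equation}

\emph{Step 3: copies of the graph.} For large $n$, the set $V(H)\times\Omega^t$ has at most $n^B\le N$ elements. Regard it as a subset of $[N]$. The rows and columns of $M_f$ are indexed by $\Omega^{V(H)\times[t]}$.

For a row $a$, let $G_a$ be the copy of $H$ on the nodes $(v,a_v)$. For a column $x$, let $P_x$ be the partition that gives the node $(v,\alpha)$ the color
\[
\chi\big(g(\alpha_1,x_{v1}),\dots,g(\alpha_t,x_{vt})\big)
\]
and gives all remaining nodes of $[N]$ one fixed color. Let $J_a(X)=\av X_E-\av X_V$, with both averages taken in $G_a$. By construction,
\begin{equation}\label{eq:pattern}
\tau-J_a(X^{P_x})=\mu\,(M_f)_{ax}.
\end{equation}

\emph{Step 4: the point.} Let $X(y)$ be the map of Lemma~\ref{lem:X}, and put $j=\lceil1/\eta\rceil$. Let $K'$ consist of those $y\in K$ in the affine hull of the $y_P$ for which $X(y)$ has entries in $[0,1]$ and
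\begin{equation}\label{eq:tuples}
\frac1{j^2}\sum_{\alpha,\beta=1}^jX_{i_\alpha i_\beta}(y)\ge\frac1{\nh}\qquad\text{for all }(i_1,\dots,i_j)\in[N]^j .
\end{equation}
Every $y_P$ lies in $K'$, by Cauchy--Schwarz. We have added polynomially many inequalities, so $K'$ has type $(2\exp(N^c),N^c)$ for large $N$.

Suppose that $\varphi_a=\tau-\eta-J_a\circ X$ is nonnegative on $K'$ for every $a$. Its values at the points $y_{P_x}$ are at most $1$. Lemma~\ref{lem:grid} and~\eqref{eq:pattern} then give $\log\rank_+M_f=O(N^{2c})$, contradicting~\eqref{eq:lower}. So there are a row $a$ and a point $y\in K'$ such that, with $G=G_a$ and $X=X(y)$,
\[
\av X_E-\av X_V>1-1/\nh-5\eta .
\]
Since $\av X_E\le1$, we get $\av X_V\le1/\nh+5\eta$. Averaging~\eqref{eq:tuples} over $V^j$ gives $\av X_V\ge1/\nh-\eta$, and hence $\av X_E\ge1-6\eta$.
\end{proof}

\subsection{On the exponent}

For $\gamma=1$ and small $\varepsilon$, the proof gives $c$ of order $\varepsilon^2/\log^4(1/\varepsilon)$. The following proposition shows that for $\nh=\infty$ the exponent in Theorem~\ref{thm:main} cannot exceed a constant multiple of $\varepsilon$. Its proof is in Appendix~\ref{app:deferred}.

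\begin{proposition}\label{prop:upper}
Let $\gamma=1$, $\nh=\infty$, and $0<\alpha\le1/3$. For all large $N$ there is a relaxation of type $(\exp(N^{3\alpha}),N^{3\alpha})$ whose gap is at most $1-\alpha/5000$.
\end{proposition}

\section{Semidefinite Relaxations}\label{sec:sdp}

Throughout this section $\gamma=1$. For $\nh=\infty$, the relaxation $X\succeq0$, $X_{ii}=1$, $X_{ij}\ge0$ has gap below $0.42084$, by the rounding analysis of~\cite{KMM}. A bound on the dimension of each constraint is therefore necessary in Theorem~\ref{thm:main}. We now show that a constant gap survives semidefinite constraints of exponential order.

\subsection{Statement of the theorem}

If $\nh=2$, set $\sigma=2$, $q=2$, and $U=0.208$. If $\nh\ge3$, set $\sigma=4$ and $U=0.154$, and let $q$ be the largest divisor of $12$ not exceeding $\nh$. In both cases $q$ divides $\sigma(\sigma-1)$.

\begin{theorem}\label{thm:sdp}
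Fix $\nh\in\{2,3,\dots,\infty\}$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $N$. For every semidefinite relaxation of order at most $e^{cN}$, some unweighted bipartite graph $G$ with at most $16N$ edges satisfies
\[
Q^*(G)\le U+\varepsilon\qquad\text{and}\qquad\bar Q(G)\ge\frac1\sigma\Big(1-\frac1q\Big)-\varepsilon .
\]
\end{theorem}

Taking $\varepsilon$ small gives the following gaps.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\nh$ & $2$ & $3$ & $4,5$ & $6,\dots,11$ & $12,\dots,\infty$\\
\midrule
$(1-1/q)/\sigma$ & $1/4$ & $1/6$ & $3/16$ & $5/24$ & $11/48$\\
gap exceeds & $0.041$ & $0.012$ & $0.033$ & $0.054$ & $0.075$\\
\bottomrule
\end{tabular}
\end{center}
For each $N$, all graphs used in the proof have the same degree vector. The theorem therefore remains true if the relaxation is allowed to depend on the degrees.

\begin{corollary}
For $\nh\ge12$, including $\nh=\infty$, the least order of a semidefinite relaxation with gap at most $0.075$ is $e^{\Theta(N)}$.
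\end{corollary}

\begin{proof}
Only the upper bound remains. Form a directed graph on the pairs $(S,j)$ with $S\subseteq[N]$ and $0\le j\le\min\{\nh,N\}$. Draw an arc from $(S,j)$ to $(S\setminus C,j+1)$ for each nonempty $C\subseteq S$. There are at most $N3^N$ arcs. A path from $([N],0)$ to a pair $(\emptyset,j)$ lists the classes of a partition, and modularity is a sum over classes. Every unit flow is a convex combination of such paths. The flow polytope is thus a linear relaxation with gap zero, and it is semidefinite of order at most $N3^N$.
\end{proof}

The hard graphs will be cyclic covers of the incidence graph of a random hypergraph. Reductions from random constraint systems to graph partitioning go back to Feige~\cite{Feige}. The combination of pairwise uniformity with sparsity of small subgraphs is familiar from hierarchy lower bounds~\cite{BGMT,KMOW}. Fixing the underlying structure and varying the right-hand sides over a coset follows~\cite{PP}.

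\subsection{Cyclic covers}

Let $\eta=\varepsilon/3$, which we may assume is small, and let $D=\sigma^2$. Choose an integer $h$ with $6Dq2^{-h}\le\eta$. We encode residues modulo $q$ by blocks of $h$ bits. Identify $\{\pm1\}^h$ with $\{0,\dots,2^h-1\}$ and $\Z_q$ with $\{0,\dots,q-1\}$. For a block $z$, a residue $s$, and $0\le j<2^h$, put
\[
\pi(z)=\lfloor qz/2^h\rfloor,\qquad\enc(s,j)=\lfloor(2^hs+j)/q\rfloor .
\]
If $s$ and $j$ are independent and uniform, then $\enc(s,j)$ is a uniform block. Also $\pi(\enc(s,j))=s$ whenever $j\ge q$. In particular, the image of a uniform block under $\pi$ is within $q2^{-h}$ of uniform in total variation distance.

\begin{definition}
Let $H$ be a bipartite graph with $n$ left nodes and $\Delta n$ right nodes, each right node having degree $D$. A \emph{string} $z$ assigns a block $z_{ai}$ to each edge between a right node $a$ and a left node $i$. The \emph{cover} $G_z$ has node set $V(H)\times\Z_q$. It joins $(a,x)$ to $(i,x+\pi(z_{ai}))$ for each edge $ai$ and each $x\in\Z_q$.
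\end{definition}

For $\xi:V(H)\to\Z_q$, let $P_\xi$ be the partition that gives $(v,x)$ the color $x-\xi_v$. Each class holds exactly a $1/q$ fraction of the total degree. Hence
\begin{equation}\label{eq:cover}
Q_{G_z}(P_\xi)=\frac{\#\{ai\in E(H):\pi(z_{ai})=\xi_i-\xi_a\}}{|E(H)|}-\frac1q .
\end{equation}

\subsection{Most covers have small modularity}

We must bound the modularity of all partitions of a cover, whatever the number and sizes of their classes. This reduces to an estimate for multinomial vectors. For a probability vector $p=(p_\ell)$, let $(Y_\ell)$ count the outcomes of $D$ independent draws from $p$. For a vector $\lambda=(\lambda_\ell)$ with entries in $[0,1]$, define
\[
\Phi(p,\lambda)=\E\max_\ell\Big(\frac{Y_\ell}D-\lambda_\ell\Big)+\sum_\ell\lambda_\ell(\lambda_\ell-p_\ell).
\]

\begin{lemma}\label{lem:multi}
If $D=16$, then every finite probability vector $p$ admits $\lambda$ with $\Phi(p,\lambda)\le0.154$. If $D=4$ and $p$ has length two, then $\Phi(p,p)\le0.208$.
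\end{lemma}

The proof is in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:base}
There are a positive integer $\Delta$ and $\beta>0$ such that, for all large $n$, the graph $H$ can be chosen with the following properties.
\begin{enumerate}
\item Every nonempty set $F$ of at most $\beta n$ edges touches more than $5|F|/6$ nodes.
\item At most an $e^{-n}$ fraction of the strings $z$ have $Q^*(G_z)>U+3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the right nodes independently choose uniform $D$-subsets of the left nodes, and let $z$ be uniform. We begin with the second property, which determines $\Delta$.

Put $R=\min\{\nh,\lceil1/\eta\rceil\}$. Assigning the classes of a partition independently and uniformly to $R$ colors multiplies its modularity by $1-1/R$ in expectation (compare~\cite{DD}). Indeed, it replaces $X_{ij}$ on average by $(1-1/R)X_{ij}+1/R$, and $Q_G$ vanishes on constant matrices. It therefore suffices to bound the modularity of $R$-colorings by $U+2\eta$.

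Fix an $R$-coloring of the $qn$ left nodes of the cover. Let $p$ be its vector of color frequencies, and choose $\lambda$ with $\Phi(p,\lambda)\le U$. For a right node $u$ of the cover, let $Y_\ell(u)$ be the number of its neighbors of color $\ell$. Extend the coloring arbitrarily, giving $u$ the color $\ell(u)$. Write $\operatorname{avg}_u$ for the average over right nodes. The fraction of edges inside classes is $\operatorname{avg}_uY_{\ell(u)}(u)/D$, and class $\ell$ holds the fraction
\[
v_\ell=\tfrac12\operatorname{avg}_u\big(1_{\ell(u)=\ell}+Y_\ell(u)/D\big)
\]
of the total degree. Since $-v_\ell^2\le\lambda_\ell^2-2\lambda_\ell v_\ell$, every extension has modularity at most
\begin{equation}\label{eq:sound}
\sum_\ell\lambda_\ell^2+\operatorname{avg}_u\Big[\max_\ell\Big(\frac{Y_\ell(u)}D-\lambda_\ell\Big)-\sum_\ell\lambda_\ell\frac{Y_\ell(u)}D\Big].
\end{equation}

The bracket lies in $[-2,1]$. The neighbors of a given $u$, listed in random order, are within $D^2/n+Dq2^{-h}$ of $D$ independent uniform left nodes in total variation distance. For large $n$, the mean of~\eqref{eq:sound} is thus at most $\Phi(p,\lambda)+\eta\le U+\eta$. The averages of the bracket over the $\Delta n$ fibers $\{a\}\times\Z_q$ are independent. By Hoeffding's inequality,~\eqref{eq:sound} exceeds $U+2\eta$ with probability at most $\exp(-2\Delta n\eta^2/9)$.

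There are $R^{qn}$ colorings of the left nodes. Choose $\Delta$ so that the union bound over them is at most $e^{-2n}$. By Markov's inequality, $H$ has the second property with probability at least $1-e^{-n}$.

If the first property fails, then some $v\le\beta n$ nodes span at least $j=\lceil6v/5\rceil$ edges. There are at most $(3(1+\Delta)n/v)^v$ choices of the nodes and at most $(2v)^j$ choices of $j$ pairs among them. Those pairs are all edges with probability at most $(D/n)^j$. If $2D\beta\le1$, the failure probability is at most
\[
\sum_{1\le v\le\beta n}\Big(\frac{3(1+\Delta)n}{v}\Big)^v\Big(\frac{2Dv}{n}\Big)^{6v/5}
=\sum_{1\le v\le\beta n}\big(C(v/n)^{1/5}\big)^v,
\]
where $C$ depends only on $D$ and $\Delta$. If also $C\beta^{1/5}\le1/2$, the sum tends to zero by dominated convergence.
\end{proof}

\subsection{Planted covers look random locally}

Fix $H$ as in Lemma~\ref{lem:base}. Consider the multiset containing $\sigma(\sigma-1)/q$ copies of each element of $\Z_q$, together with $\sigma$ additional zeros. It has $D$ elements. For each right node $a$, independently, arrange it in uniformly random order on the edges at $a$, obtaining values $e_{ai}$. Choose $\xi:V(H)\to\Z_q$ uniformly and independently, and set
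\[
s_{ai}=\xi_i-\xi_a+e_{ai}.
\]
The fraction of edges with $s_{ai}=\xi_i-\xi_a$ is exactly
\begin{equation}\label{eq:planted}
\frac{\sigma+\sigma(\sigma-1)/q}{\sigma^2}=\frac1q+\frac1\sigma\Big(1-\frac1q\Big).
\end{equation}

\begin{lemma}\label{lem:uniform}
On any set of at most $\beta n$ edges, the values $s_{ai}$ are independent and uniform in $\Z_q$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a primitive $q$th root of unity. It suffices to show that $\E\,\zeta^{\sum t_{ai}s_{ai}}=0$ for every nonzero $t\in\Z_q^{E(H)}$ whose support $F$ has at most $\beta n$ edges. Averaging over $\xi$ gives zero unless $t$ sums to zero at every node. Assume that it does. Then each node touched by $F$ meets at least two edges of $F$.

If every right node touched by $F$ met at least three of its edges, then $F$ would touch at most $|F|/2+|F|/3$ nodes. This contradicts Lemma~\ref{lem:base}. So some right node $a$ meets exactly two edges $ai,aj$ of $F$, and $t_{ai}=-t_{aj}=x$ for some $x\ne0$.

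By the choice of the multiset, the sum of $\zeta^{xe}$ over its elements $e$ is $\sigma$. Hence
\[
\E\,\zeta^{x(e_{ai}-e_{aj})}=\frac{\sigma^2-D}{D(D-1)}=0 .
\]
The arrangements at different right nodes are independent, so the whole expectation vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Take $n=\lfloor N/(q(1+\Delta))\rfloor$ and pad the covers with isolated nodes. A string has $\nu=hD\Delta n$ bits. Choose $d=\lfloor\beta'n\rfloor$, where $\beta'>0$ is a constant so small that, for large $n$,
\[
2d\le\beta n\qquad\text{and}\qquad 2T<e^n,\quad\text{where }T=\sum_{j\le2d}\binom\nu j .
\]
We construct the rows and columns required by Theorem~\ref{thm:PP}.

\emph{Rows.} Choose an integer $l$ with $T<2^l\le2T$, and take $l$ independent uniform vectors in $\mathbb F_2^\nu$. With positive probability, no nonzero vector of weight at most $2d$ is orthogonal to all of them. Their span then has fewer than $e^n$ elements, and the uniform distribution on each of its cosets is $2d$-wise uniform. By Lemma~\ref{lem:base}, a random coset contains on average fewer than one string with $Q^*(G_z)>U+3\eta$. Fix a coset containing none. Its elements are the rows, and each is its own row string.

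\emph{Columns.} A column $y$ is a choice of $\xi$, of the arrangements $(e_{ai})$, and of numbers $0\le j_{ai}<2^h$. Its string $\psi(y)$ has blocks $\enc(s_{ai},j_{ai})$. Any $2d$ bits lie in at most $\beta n$ blocks. For a uniform column these blocks are independent and uniform, by Lemma~\ref{lem:uniform}. So $\psi(y)$ is $2d$-wise uniform.

\emph{Polynomials.} Put $\tau=(1-1/q)/\sigma-3\eta$ and $F_y(z)=\tau-Q_{G_z}(P_\xi)$. By~\eqref{eq:cover}, $F_y$ has degree at most $h\le d$. Choose $\rho\in(0,1)$ with $h(1-\rho^2)/2\le\eta$, and flip each bit of $\psi(y)$ independently with probability $(1-\rho^2)/2$. The resulting block on an edge $ai$ decodes to $s_{ai}$ except with probability at most $q2^{-h}+\eta\le2\eta$. Equations~\eqref{eq:cover} and~\eqref{eq:planted} give
\[
\E_y(T_{\rho^2}F_y)(\psi(y))\le\tau-\frac1\sigma\Big(1-\frac1q\Big)+2\eta=-\eta .
\]

Suppose that a semidefinite relaxation of order $r$ has $\bar Q(G_z)\le\tau$ for every row $z$. Each $P_\xi$ has $q\le\nh$ classes, and $-1/2\le Q_{G_z}(P_\xi)\le\tau\le1/4$. So the matrix $M_{zy}=F_y(z)$ has entries in $[0,1]$. Theorem~\ref{thm:fact} gives $\rank_{\mathrm{psd}}M\le r+1$, and Theorem~\ref{thm:PP} gives
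\[
c_2(r+1)^2\ge\eta\exp\big(c_1d(1-\rho)^{3/2}\big).
\]
Since $d=\Omega(N)$, this is impossible when $r\le e^{cN}$, $c$ is small, and $N$ is large. Some row $z$ therefore has $\bar Q(G_z)>\tau$, while $Q^*(G_z)\le U+3\eta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The obstruction found by Boyd, Bae, Tai, and Bertozzi has a counterpart in every embedding. For small $c$, a relaxation with $\exp(N^c)$ convex constraints of dimension $N^c$ misjudges the modularity of some graph by nearly the largest possible amount. It also prefers one fixed point to the true communities on a whole family of graphs. Large semidefinite constraints reduce the error, but reducing it to $0.075$ takes exponential order, as does eliminating it.

Two quantitative questions remain open for $\gamma=1$ and $\nh=\infty$. The best exponent in Theorem~\ref{thm:main} lies between constant multiples of $\varepsilon^2/\log^4(1/\varepsilon)$ and $\varepsilon$. The best gap of a semidefinite relaxation of polynomial order is greater than $0.075$, which is still far from the rounding guarantees of~\cite{KMM,GM}.

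\appendix

\section{Quoted results}

\begin{theorem}[Lubotzky, Phillips, and Sarnak~\cite{LPS}]\label{thm:LPS}
Let $p$ and $p'$ be primes congruent to $1$ modulo $4$, with $p'$ sufficiently large in terms of $p$ and with $p$ a square modulo $p'$. There is a simple $(p+1)$-regular graph on $p'(p'^2-1)/2$ nodes with girth at least $2\log_pp'$, all of whose adjacency eigenvalues except one have absolute value at most $2\sqrt p$.
\end{theorem}

For a nonnegative function $f$ on $\{\pm1\}^\nu$, let $\deg_+f$ be the least $s$ such that $f$ is a sum of nonnegative functions, each depending on at most $s$ coordinates. The following is~\cite[Theorem~1.7]{KMR} with block length $\lceil C_0\log_2\nu\rceil$, in a slightly weakened form.

\begin{theorem}[Kothari, Meka, and Raghavendra]\label{thm:KMR}
There are absolute constants $c_0,C_0>0$ with the following property. For every $\nu\ge2$ there are a set $\Omega$ with $|\Omega|\le2\nu^{C_0}$ and a function $g:\Omega\times\Omega\to\{\pm1\}$ such that, for every nonnegative $f$ on $\{\pm1\}^\nu$ with mean $1$, the matrix
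\[
(M_f)_{ax}=f\big(g(a_1,x_1),\dots,g(a_\nu,x_\nu)\big),\qquad a,x\in\Omega^\nu,
\]
satisfies $\log_2\rank_+M_f\ge c_0\big(\deg_+(f+1/\nu)-8\deg f\big)$.
\end{theorem}

The \emph{positive semidefinite rank} $\rank_{\mathrm{psd}}M$ is the least $r$ such that $M_{xy}=\operatorname{tr}(A_xB_y)$ for positive semidefinite $r\times r$ matrices $A_x,B_y$.

\begin{theorem}[Factorization theorem; {\cite{BPZ}, \cite[Theorem~2.4]{PP}}]\label{thm:fact}
If a semidefinite relaxation of order $r$ has $\bar Q(G)\le\tau$ for all $G$ in a finite family, then the matrix $(\tau-Q_G(P))_{G,P}$ has positive semidefinite rank at most $r+1$.
\end{theorem}

A random string is \emph{$j$-wise uniform} if its restriction to any $j$ coordinates is uniform. We write $(T_\rho F)(z)$ for the expectation of $F$ after each coordinate of $z$ is flipped independently with probability $(1-\rho)/2$.

\begin{theorem}[Pelleriti and Pokutta {\cite[Main Theorem~1]{PP}}]\label{thm:PP}
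There are absolute constants $c_1,c_2>0$ with the following property. Let $x$ and $y$ be uniform on finite sets. Let $\phi(x)$ and $\psi(y)$ be $2d$-wise uniform strings in $\{\pm1\}^\nu$, where $d\ge1$ and the maps need not be injective. Suppose $M_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a polynomial of degree at most $d$. If $\E_y(T_{\rho^2}F_y)(\psi(y))\le-\eta$ for some $0<\rho<1$ and $\eta>0$, then
\[
\eta\exp\big(c_1d(1-\rho)^{3/2}\big)\le c_2(\rank_{\mathrm{psd}}M)^2 .
\]
\end{theorem}

\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The idea of testing local positivity along branching random walks is due to O'Donnell and Schramm~\cite{OS}; see also~\cite{HST}.

Let $s=\lceil N^\alpha\rceil$. Let $K$ consist of the symmetric matrices with unit diagonal and entries in $[0,1]$ whose principal submatrices of order $2s+1$ are positive semidefinite. With $y_P=X^P$ and $\ell_G=Q_G$, this relaxation has the stated type for large $N$.

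Put $\varepsilon=\alpha/5000$ and suppose that the gap exceeds $1-\varepsilon$. Since $\bar Q\le1$ and $Q^*\ge0$, there are $G$ and $X\in K$ with $Q^*(G)<\varepsilon$ and $Q_G(X)>1-\varepsilon$. Discard isolated nodes and scale so that $2m=1$. Then
\begin{equation}\label{eq:small}
\sum_{i,j}w_{ij}(1-X_{ij})+\sum_{i,j}k_ik_jX_{ij}<\varepsilon .
\end{equation}
Write $\vol S=\sum_{i\in S}k_i$ and $\Cut(S,S')=\sum_{i\in S,\,j\in S'}w_{ij}$.

Start with the set $V$ of all nodes. As long as $\vol V\ge3/4$ and some $S\subset V$ satisfies $\vol S\le\frac12\vol V$ and $\Cut(S,V\setminus S)<\frac18\vol S$, remove $S$ from $V$. Suppose this ends with $\vol V<3/4$. Then the removed volume $v$ lies in $(1/4,5/8]$, and $\Cut(V,V^c)\le v/8$. The partition $\{V,V^c\}$ has modularity at least $2v(1-v)-v/4\ge1/8$, a contradiction. So the process ends with $\vol V\ge3/4$ and with no such set $S$.

Consider the walk on $V$ that moves from $i$ to $j\ne i$ with probability $w_{ij}/(2k_i)$ and otherwise stays at $i$. It is lazy and reversible, with stationary distribution proportional to $k$ and conductance at least $1/16$. By Cheeger's inequality, its nontrivial eigenvalues lie in $[0,1-1/512]$.

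Let $\mu$ be the mean of $X_{ij}$ for independent stationary nodes $i,j$. Let $\mu+a_t$ be its mean for the endpoints of a stationary walk of length $t$. Inequality~\eqref{eq:small} gives $a_1\ge1-2\varepsilon$. The $\chi^2$-divergence of the second distribution of pairs from the first is the sum of the $2t$-th powers of the nontrivial eigenvalues. Hence Cauchy--Schwarz gives
\begin{equation}\label{eq:decay}
|a_t|\le\sqrt N\,e^{-t/512}.
\end{equation}

Sample a stationary node, the endpoints of $s$ independent walks of length $t$ from it, and $s$ further independent stationary nodes. On these $2s+1$ nodes, $X$ is a Gram matrix of unit vectors. Let $x_0$ be the vector of the first node, and let $x_1$ and $x_2$ be the averages of the vectors in the other two groups. Expanding and using reversibility,
\[
\E|x_0-x_2|^2\le1+\frac1s,\qquad
\E|x_1-x_2|^2\le a_{2t}+\frac2s,\qquad
\E\,(x_0-x_2)\cdot(x_1-x_2)\ge a_t .
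\]
By Cauchy--Schwarz, $a_{2t}\ge a_t^2-3/s$ whenever $a_t\ge0$.

For $t\le1024\ln N$ and large $N$ we have $(1-3\varepsilon)^t\ge N^{-0.82\alpha}\ge3/(\varepsilon s)$. It follows by induction that $(1-\varepsilon)a_t\ge(1-3\varepsilon)^t$ for all powers of two in this range, since each step gives $a_{2t}\ge(1-\varepsilon)a_t^2$. Take a power of two $t$ between $512\ln N$ and $1024\ln N$. Then $a_t\ge N^{-0.82\alpha}>N^{-1/2}$, contradicting~\eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
First let $D=4$ and $p=(x,1-x)$, with $x\le1/2$ by symmetry. Then $\Phi(p,p)=\E|Y_1/4-x|$. This equals $2x(1-x)^4$ for $x\le1/4$ and $6x^2(1-x)^3$ for $1/4\le x\le1/2$. The maxima are $0.16384$ at $x=1/5$ and $0.20736$ at $x=2/5$.

Now let $D=16$. For a binomial variable $Y$ with parameters $16$ and $x$, put
\begin{align*}
e_\theta(x)&=\E(Y-\theta)_+=16x-\theta+\sum_{0\le j<\theta}(\theta-j)\binom{16}jx^j(1-x)^{16-j},\\
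m_\theta(x)&=(\theta-0.736)\,x-\frac{(\theta-1.6)^2}{16}-e_\theta(x).
\end{align*}
We claim that each $x\in[0,1]$ admits $\theta\in[1.6,14]$ with $m_\theta(x)\ge0$. The function $e_\theta$ is a Bernstein polynomial of a convex function, so it is convex and $m_\theta$ is concave. It therefore suffices to check the endpoints of the intervals below. The entries come from the finite sum above and are rounded down. The first entry is exactly zero.
\begin{center}
\begin{tabular}{cccc}
\toprule
interval $[x_0,x_1]$ & $\theta$ & $m_\theta(x_0)$ & $m_\theta(x_1)$\\
\midrule
$[0,\,0.01]$ & $1.6$ & $0$ & $0.003$\\
$[0.01,\,0.05]$ & $2$ & $0.002$ & $0.002$\\
$[0.05,\,0.07]$ & $2.6$ & $0.005$ & $0.002$\\
$[0.07,\,0.11]$ & $3$ & $0.009$ & $0.004$\\
$[0.11,\,0.12]$ & $3.5$ & $0.001$ & $0.003$\\
$[0.12,\,0.13]$ & $3.6$ & $0.002$ & $0.002$\\
$[0.13,\,0.18]$ & $4$ & $0.002$ & $0.009$\\
$[0.18,\,0.22]$ & $4.6$ & $0.002$ & $0.003$\\
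$[0.22,\,0.26]$ & $5$ & $0.037$ & $0.027$\\
$[0.26,\,0.35]$ & $6$ & $0.016$ & $0.063$\\
$[0.35,\,0.5]$ & $7.5$ & $0.014$ & $0.121$\\
$[0.5,\,0.8]$ & $10$ & $0.065$ & $0.165$\\
$[0.8,\,1]$ & $14$ & $0.832$ & $1.654$\\
\bottomrule
\end{tabular}
\end{center}
Given $p$, choose $\theta_\ell$ with $m_{\theta_\ell}(p_\ell)\ge0$, and set $\lambda_\ell=(\theta_\ell-1.6)/16\in[0,1]$. The inequality $m_{\theta_\ell}(p_\ell)\ge0$ is equivalent to
\[
\tfrac1{16}e_{\theta_\ell}(p_\ell)+\lambda_\ell(\lambda_\ell-p_\ell)\le0.054\,p_\ell .
\]
We also have
\[
\max_\ell\Big(\frac{Y_\ell}{16}-\lambda_\ell\Big)\le0.1+\frac1{16}\sum_\ell(Y_\ell-\theta_\ell)_+ .
\]
Taking expectations and summing gives $\Phi(p,\lambda)\le0.1+0.054\sum_\ell p_\ell=0.154$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AK} G.~Agarwal and D.~Kempe, \emph{Modularity-maximizing graph communities via mathematical programming}, Eur.\ Phys.\ J.\ B, 66 (2008).
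\bibitem{Bass} H.~Bass, \emph{The Ihara--Selberg zeta function of a tree lattice}, Internat.\ J.\ Math., 3 (1992).
\bibitem{BGMT} S.~Benabbas, K.~Georgiou, A.~Magen, and M.~Tulsiani, \emph{SDP gaps from pairwise independence}, Theory Comput., 8 (2012).
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski, \emph{On polyhedral approximations of the second-order cone}, Math.\ Oper.\ Res., 26 (2001).
\bibitem{BBTB} Z.~M.~Boyd, E.~Bae, X.-C.~Tai, and A.~L.~Bertozzi, \emph{Simplified energy landscape for modularity using total variation}, SIAM J.\ Appl.\ Math., 78 (2018); arXiv:1707.09285.
\bibitem{Brandes} U.~Brandes et al., \emph{On modularity clustering}, IEEE Trans.\ Knowl.\ Data Eng., 20 (2008).
\bibitem{BPR} G.~Braun, S.~Pokutta, and A.~Roy, \emph{Strong reductions for extended formulations}, arXiv:1512.04932.
\bibitem{BPZ} G.~Braun, S.~Pokutta, and D.~Zink, \emph{Affine reductions for LPs and SDPs}, Math.\ Program., 173 (2019).
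\bibitem{CLRS} S.~O.~Chan, J.~R.~Lee, P.~Raghavendra, and D.~Steurer, \emph{Approximate constraint satisfaction requires large LP relaxations}, arXiv:1309.0563.
\bibitem{CMM} M.~Charikar, K.~Makarychev, and Y.~Makarychev, \emph{Integrality gaps for Sherali--Adams relaxations}, STOC 2009.
\bibitem{CLX} Y.~Chen, X.~Li, and J.~Xu, \emph{Convexified modularity maximization for degree-corrected stochastic block models}, Ann.\ Statist., 46 (2018).
\bibitem{DD} B.~DasGupta and D.~Desai, \emph{On the complexity of Newman's community finding approach for biological and social networks}, arXiv:1102.0969.
\bibitem{DLT} T.~N.~Dinh, X.~Li, and M.~T.~Thai, \emph{Network clustering via maximizing modularity: approximation algorithms and theoretical limits}, arXiv:1602.01016.
\bibitem{Feige} U.~Feige, \emph{Relations between average case complexity and approximation complexity}, STOC 2002.
\bibitem{FH} S.~Fortunato and D.~Hric, \emph{Community detection in networks: a user guide}, Phys.\ Rep., 659 (2016).
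\bibitem{GM} D.~Garc\'ia-Soriano and A.~Miyauchi, \emph{Hermite brings a laptop: analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems}, arXiv:2609.35453.
\bibitem{GSZ} V.~Guruswami, A.~K.~Sinop, and Y.~Zhou, \emph{Constant factor Lasserre integrality gaps for graph partitioning problems}, arXiv:1202.6071.
\bibitem{HST} S.~B.~Hopkins, T.~Schramm, and L.~Trevisan, \emph{Subexponential LPs approximate Max-Cut}, arXiv:1911.10304.
\bibitem{Hu} H.~Hu, T.~Laurent, M.~A.~Porter, and A.~L.~Bertozzi, \emph{A method based on total variation for network modularity optimization using the MBO scheme}, SIAM J.\ Appl.\ Math., 73 (2013).
\bibitem{KMM} Y.~Kawase, T.~Matsui, and A.~Miyauchi, \emph{Additive approximation algorithms for modularity maximization}, arXiv:1601.03316.
\bibitem{KL} P.~K.~Kothari and A.~D.~Lin, \emph{Exponential lower bounds on semidefinite programming relaxations for CSPs}, arXiv:2612.02300.
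\bibitem{KMR} P.~K.~Kothari, R.~Meka, and P.~Raghavendra, \emph{Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs}, arXiv:1610.02704.
\bibitem{KMOW} P.~K.~Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer, \emph{Sum of squares lower bounds for refuting any CSP}, arXiv:1701.04521.
\bibitem{KOS} P.~K.~Kothari, R.~O'Donnell, and T.~Schramm, \emph{SOS lower bounds with hard constraints: think global, act local}, arXiv:1809.01207.
\bibitem{LRS} J.~R.~Lee, P.~Raghavendra, and D.~Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, arXiv:1411.6317.
\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak, \emph{Ramanujan graphs}, Combinatorica, 8 (1988).
\bibitem{NG} M.~E.~J.~Newman and M.~Girvan, \emph{Finding and evaluating community structure in networks}, Phys.\ Rev.\ E, 69 (2004).
\bibitem{OS} R.~O'Donnell and T.~Schramm, \emph{Sherali--Adams strikes back}, arXiv:1812.09967.
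\bibitem{PP} N.~Pelleriti and S.~Pokutta, \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}, arXiv:2612.35578.
\bibitem{Roth} T.~Rothvo\ss, \emph{Some 0/1 polytopes need exponential size extended formulations}, Math.\ Program., 142 (2013).
\bibitem{Yan} M.~Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J.\ Comput.\ System Sci., 43 (1991).
\end{thebibliography}

\end{document}
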